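\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Eleven Landmarks Are Necessary and Sufficient for\\
Generic Planar Mapping from Range Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral range-only SLAM algorithm of Boots and Gordon can build a map
without odometry or time order, provided that several ranges are measured from
the same robot position. We determine the price of dropping this proviso. The
data then reduce to one range distribution, or histogram, per landmark, and both
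the landmarks and the distribution of robot positions are unknown. For generic
landmarks and a generic robot distribution in the plane, we prove that eleven
histograms determine the map up to isometry. Ten do not: if the robot has a
smooth positive density on a smooth bounded connected region, then generically
the landmarks and the density can be deformed so that every distance between
landmarks changes and every histogram stays exactly the same. In each dimension
$d\ge2$ we find the exact number $N_d$ of landmarks at which the generic
ambiguity becomes finite, and show that one more gives uniqueness. This number
is $42$ in space and grows like $3\cdot4^d/\sqrt{\pi d}$, whereas $d+1$ landmarks
suffice with simultaneous ranges. Where we prove uniqueness, a moment estimator
has error $O(T^{-1/2})$ after $T$ readings, assuming independent positions, a
known noise law with enough moments, and a known bound on the size of the scene.
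\end{abstract}

\section{Introduction}
A robot doing range-only mapping measures its distance to $N$ labelled landmarks
from unknown positions, and must work out where the landmarks are. Boots and
Gordon~\cite{BG} showed that this needs remarkably little side information. In
the plane, the matrix of squared ranges has rank at most four. Factoring it gives
the map once four landmarks are surveyed, or once there are nine landmarks in
general position. This version of their method uses no motion model, and the
order of the robot's positions is irrelevant to it.

It does need the entries of each column to be measured at one place. Real sensors
often report asynchronously, and the experiments in~\cite{BG} fill the gaps by
interpolating along a dead-reckoned path. That step brings back odometry and time
order, and the consistency analysis does not cover it. So how much data can be
missing before an order-free guarantee becomes impossible? Two ranges per
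position, with every pair sampled, are enough to estimate the second-moment
matrix on which the analysis rests. With one range per position, no off-diagonal
entry is observed. All that is left is the distribution of ranges to each
landmark separately, which we call its \emph{histogram}.

One might expect histograms to say little about the map, since an unknown density
on the plane has far more freedom than finitely many densities on the line. We
show that there is a sharp threshold. First, with at most ten generic landmarks,
and a generic smooth positive density on a smooth bounded connected region, not
even one distance between landmarks is determined. The competing scenes have
identical histograms, so for independent robot positions no amount of data helps.
In particular, the nine-landmark guarantee of~\cite{BG} cannot be extended to
this setting by any algorithm. Second, eleven generic landmarks are determined up
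to isometry by just four moments of each histogram. Third, in dimension $d\ge2$
the generic ambiguity passes from a continuum to a finite set at exactly
\begin{equation}\label{eq:Nd}
N_d=\Bigl\lceil \frac{w_d}{2}\Bigr\rceil,\qquad
w_d=\binom{2d+2}{d}+\binom{2d+1}{d}-\binom{d+1}{2}-1
\end{equation}
landmarks. The first values are $N_2=11$, $N_3=42$ and $N_4=163$.

Section~\ref{sec:background} reviews related work. Section~\ref{sec:main}
reduces the problem to interpolation by harmonic polynomials and states the
results. The main proofs are in the Appendix.

\section{Background}\label{sec:background}
Three lines of work are relevant: self-calibration from ranges, tomography with
unknown geometry, and the study of webs and secant varieties, from which we borrow
techniques. We know of no earlier upper or lower bound on the number of landmarks
needed to map from histograms.

\subsection{Self-Calibration from Ranges}
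With simultaneous ranges, mapping is a rigidity problem for a complete bipartite
graph. Then $d+1$ generic landmarks and sufficiently many generic positions
determine the scene~\cite{CGT}, and minimal cases have algebraic
solvers~\cite{Kuang}. Reconstruction from unlabelled distances has also been
studied. Boutin and Kemper~\cite{BK} use the distribution of distances within one
finite point set. Salman~\cite{Salman} and Jin and Zhou~\cite{JZ} recover finitely
many sources from data that, like ours, are labelled by sensor only. Their sensor
positions are known. Here those positions are the unknown, and the source
distribution is an infinite-dimensional nuisance parameter.

\subsection{Tomography with Unknown Geometry}
A range histogram is a spherical Radon transform with one center. When the centers
fill a known sphere, the range of the transform is described by moment
conditions~\cite{Patch} and infinitely many orthogonality
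conditions~\cite{AK,AKQ}. We need a description for finitely many centers, with
control of the support and with bounds that are uniform as the centers move
(Proposition~\ref{prop:range}).

The closest precedent for our upper bound concerns parallel projections.
Goncharov~\cite{Gon} showed how to recover unknown projection directions in the
plane from seven or more projections, and Basu and Bresler~\cite{BB} gave further
uniqueness conditions. The idea of finding the geometry from consistency between
moments comes from this literature. A direction has one parameter, however, while
a landmark has $d$, and our moments of different orders are coupled.

\subsection{Webs and Secant Varieties}
The spheres around $N$ centers form a web. An identity
$\sum_n g_n(|x-m_n|^2)=0$ is called an \emph{abelian relation} of the web, and a
classical argument of Bol shows that such relations form a finite-dimensional
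space~\cite{PP}. Mar\'in, Pereira and Pirio~\cite{MPP} analyze this space through
the action of an infinitesimal symmetry. We use the Laplacian in the same way.

Our interpolation lemma is a rank-two form of \AA dlandsvik's stationarity
argument~\cite{Adl,BC}. The proof for eleven landmarks starts from the fact that
two solutions must share a tangent hyperplane, as in the theories of weak
defectivity~\cite{CC} and generic global rigidity~\cite{Con}.

\section{Harmonic Interpolation and Mapping from Histograms}\label{sec:main}
Throughout, $d\ge2$ and $N\ge2$. A \emph{scene} $(m,\mu)$ consists of landmarks
$m=(m_1,\dots,m_N)$ in $\R^d$ and a compactly supported probability distribution
$\mu$ of robot positions. Its $n$th \emph{histogram} is the law of $|x-m_n|$ for
$x\sim\mu$. We first suppose that the histograms are known exactly.
Sec.~\ref{sec:est} adds sampling and noise.

A statement holds for \emph{generic} scenes if it holds whenever a certain nonzero
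polynomial, depending only on $d$ and $N$, does not vanish. Its variables are the
landmark coordinates and the moments of $\mu$ of order at most $2d+4$. Some such
condition is unavoidable: if $\mu$ is rotationally symmetric, each landmark can be
rotated separately.

A scene is \emph{smooth} if $\mu$ has a density that is $C^\infty$ and positive on
the closure of a bounded connected open set $\Omega$ with $C^\infty$ boundary, and
zero elsewhere. We also require that no landmark lies on $\partial\Omega$ and no
normal line of $\partial\Omega$ contains two landmarks. For each $\Omega$, these
last two requirements exclude only a null set of maps. The moments of the
densities allowed on $\Omega$ fill an open set, so every such $\Omega$ carries
generic smooth scenes.

\subsection{Range Moments as Polynomial Chains}
The $n$th histogram gives the values at $y=m_n$ of the polynomials
\begin{equation}\label{eq:F}
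F_k(y)=\int|x-y|^{2k}\,d\mu(x).
\end{equation}
Let $\cV_k$ be the space of polynomials of degree at most $k$ in the features
$y_1,\dots,y_d,|y|^2$. In the plane, $\cV_1$ is the four-dimensional state space
of~\cite{BG}. Let $\cH_k$ be the space of harmonic polynomials of degree at most
$k$. Its dimension is
\[
h_k=\binom{d+k}{d}-\binom{d+k-2}{d},
\]
which is $2k+1$ in the plane. A \emph{chain} of length $K$ is a tuple
$F=(F_1,\dots,F_K)$ with
\begin{equation}\label{eq:chain}
F_k\in\cV_k,\qquad \Delta F_k=c_kF_{k-1},\qquad c_k=2k(2k+d-2),\qquad F_0=1 .
\end{equation}
Write $\cA_K$ for the affine space of chains.

\begin{lemma}\label{lem:chain}
The Laplacian maps $\cV_k$ onto $\cV_{k-1}$ with kernel $\cH_k$, so
$\dim\cA_K=h_1+\dots+h_K$. The formula $F_k(y)=\Lambda(|\cdot-y|^{2k})$ gives an
affine bijection between $\cA_K$ and the linear functionals $\Lambda$ on $\cV_K$
with $\Lambda(1)=1$.
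\end{lemma}
\begin{proof}
By the harmonic decomposition of polynomials, $\cV_k$ is the direct sum over
$i+l\le k$ of the spaces $\{|y|^{2i}Y\}$, with $Y$ harmonic and homogeneous of
degree $l$. The first claim follows from
$\Delta(|y|^{2i}Y)=2i(2i+2l+d-2)|y|^{2i-2}Y$.

The stated formula always produces a chain. The span of the translates of
$|x|^{2k}$, $k\le K$, is closed under differentiation, and for $l\le k$ the
polynomial $Y(\partial)|x|^{2k}$ is a nonzero multiple of $|x|^{2k-2l}Y$. So this
span is $\cV_K$, and $\Lambda\mapsto F$ is injective. The dimensions agree.
\end{proof}

Thus each new moment brings $N$ measurements and $h_k$ new unknowns. To make the
count precise, call $m$ \emph{unisolvent} if evaluation $\cH_k\to\R^N$ at the
landmarks has rank $\min(h_k,N)$ for every $k$. This is an open and generic
condition. A \emph{polynomial relation} of $m$ is a tuple of univariate polynomials
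$(g_n)$ with $\sum_ng_n(|x-m_n|^2)=0$ for all $x$. Each relation is a linear
constraint on the histograms that holds whatever $\mu$ is.

\begin{lemma}\label{lem:count}
Let $m$ be unisolvent, and let $K_0$ be the largest $k$ with $h_k<N$. The
polynomial relations of $m$ have degree at most $K_0$ and form a space of
dimension $\sum_{k=0}^{K_0}(N-h_k)$. The functions $|x-m_n|^{2k}$, $k\le K_0$,
span $\cV_{K_0}$.
\end{lemma}
\begin{proof}
For $K\ge K_0$, the relations of degree at most $K$ form the annihilator of the
image of the linear map $\Lambda\mapsto(\Lambda(|\cdot-m_n|^{2k}))_{n,\,0\le k\le K}$
on $\cV_K^*$. By Lemma~\ref{lem:chain} this map is block triangular, with the
evaluations $\cH_k\to\R^N$ on the diagonal. The blocks with $k\le K_0$ are
injective and the others are surjective. So the rank is $\sum_{k\le K}\min(h_k,N)$.
The corank does not depend on $K$, and for $K=K_0$ the map is injective.
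\end{proof}

The relations of degree zero say only that the histograms have equal mass. In the
plane, ten landmarks have $7+5+3+1=16$ further relations, while their shape has
$17$ degrees of freedom. Eleven landmarks have $8+6+4+2=20$, against $19$. This
suggests the threshold, but proves neither half of it. The histograms could obey
constraints that are not polynomial, and the polynomial equations could be
dependent or have several solutions.

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Let $2\le N<N_d$, and let $(m,\mu)$ be a generic smooth scene in $\R^d$. There are
generic smooth scenes $(m(\tau),\mu_\tau)$, defined for $\tau$ near $0$ and equal
to $(m,\mu)$ at $\tau=0$, such that:
\begin{enumerate}
\item all $N$ histograms are independent of $\tau$;
\item $m(\tau)$ is smooth in $\tau$, and $\frac{d}{d\tau}|m_i(\tau)-m_j(\tau)|\ne0$
at $\tau=0$ for all $i\ne j$;
\item $\mu_\tau\to\mu$ in total variation as $\tau\to0$.
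\end{enumerate}
\end{theorem}

The main step (Sec.~\ref{app:web}) shows that every abelian relation of a web of
concentric spheres is polynomial. From this we construct differential operators
that adjust one histogram and leave the others untouched (Sec.~\ref{app:range}).
They turn any small deformation that preserves the first few moments into one that
preserves the entire histograms (Sec.~\ref{app:lower}).

\subsection{A Matching Upper Bound}
\begin{theorem}\label{thm:upper}
Let $(m,\mu)$ be a generic scene in $\R^d$. Consider all scenes, generic or not,
whose histograms have the same moments of orders $2,4,\dots,2d+4$ as those of
$(m,\mu)$.
\begin{enumerate}
\item If $N\ge N_d$, their maps fall into finitely many isometry classes.
\item If $N\ge N_d+1$, their maps are all isometric to $m$.
\item If $d=2$, their maps are all isometric to $m$ already for $N=N_2=11$.
\end{enumerate}
\end{theorem}

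A chain of length $d+2$ parametrizes a variety of codimension two in $\R^{d+2}$,
and the moments of each histogram give one point of it. These varieties form a
family of dimension $w_d$. We prove that each generic point imposes two new
conditions until the family is exhausted (Sec.~\ref{app:finite}). In the plane
$w_2=21$, so eleven points leave a single equation to spare.
Sec.~\ref{app:eleven} shows that this equation removes every false solution.

\subsection{A Moment Estimator}\label{sec:est}
Now let $x_1,\dots,x_T$ be independent draws from $\mu$. The landmarks are polled
in rotation, and step $t$ returns only $r_t=|x_t-m_{n_t}|+\eta_t$. The noise is
i.i.d.\ and independent of the positions. Its law is known and has finite moments
of order $4d+8$. By triangularity there are polynomials $a_k$ of degree $2k$ with
$\mathbb E\,a_k(r+\eta)=r^{2k}$ for $k\le d+2$. Define the \emph{moment map}
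\[
\Phi_K(F,m)=\bigl(F_k(m_n)\bigr)_{n\le N,\ 1\le k\le K},\qquad \Phi=\Phi_{d+2}.
\]
A known bound on the size of the scene gives a compact box $\mathcal B$ that
contains the true $(F,m)$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: Mapping from range histograms}\\[2pt]
\textbf{In:} readings $(n_t,r_t)$, in any order.\qquad \textbf{Out:} a map $\widehat m$.
\begin{enumerate}\itemsep0pt
\item For $k\le d+2$, let $\widehat y_{n,k}$ be the mean of $a_k(r_t)$ over the
readings of landmark $n$.
\item Find $(\widehat F,\widehat m)\in\mathcal B$ minimizing
$\|\Phi(\widehat F,\widehat m)-\widehat y\|$, and return $\widehat m$.
\end{enumerate}}}
\end{center}

The size of the problem in step 2 does not depend on $T$. It is nonconvex, and we
assume that a global minimizer is found.

\paragraph{Consistency and its limits}
Write $\operatorname{dist}(m',m)$ for the minimum of $\max_n|Sm'_n-m_n|$ over
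isometries $S$.

\begin{corollary}\label{cor:stat}
In cases 2 and 3 of Theorem~\ref{thm:upper}, Algorithm 1 satisfies
$\mathbb E\operatorname{dist}(\widehat m,m)\le C/\sqrt T$ for $T\ge N$, where $C$
depends on the scene, the box and the noise law. In the setting of
Theorem~\ref{thm:lower}, there are a second generic smooth scene and an
$\varepsilon>0$ such that, for every $T$, every estimator has error at least
$\varepsilon$ with probability at least $1/2$ in one of the two scenes. This holds
even without noise.
\end{corollary}

\subsection{Extension: Surveyed Landmarks}
The simulations of~\cite{BG} use six landmarks, four of them at known positions.
That much side information does not make histograms sufficient either.

\begin{corollary}\label{cor:survey}
Let $d=2$ and $5\le N\le7$. Every generic smooth scene has a deformation through
smooth scenes that preserves all histograms, fixes $m_1,\dots,m_4$, and moves some
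other landmark.
\end{corollary}

\section{Conclusion}
Mapping without odometry or time order survives the loss of all simultaneous
readings, but needs more landmarks. For generic scenes the number rises from three
to exactly eleven in the plane, and from $d+1$ to about $3\cdot4^d/\sqrt{\pi d}$ in
dimension $d$. Below the threshold, a consistent method must use something beyond
histograms, such as odometry, correlation between successive positions, or prior
knowledge of where the robot goes. Two questions remain open. For $d\ge3$ we have
not decided whether generic uniqueness begins at $N_d$ or at $N_d+1$. We also do not
know whether the fit in Algorithm 1 can be replaced by a spectral computation at
the threshold.

\section{Appendix}
We write $u_n(x)=|x-m_n|^2$, and $u_*\sigma$ for the pushforward of a measure or
density $\sigma$ under a function $u$. We will need the inequalities
\begin{equation}\label{eq:ineq}
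2h_{d+2}<w_d\le2h_{d+2}+2h_d,\qquad w_d\le2h_{d+3}.
\end{equation}
To check them, put $B=\binom{2d}{d}$. Then
\[
w_d-2h_{d+2}=\frac{(5d+4)B}{(d+1)(d+2)}-\binom{d+1}2-1 .
\]
This is positive because $B/(d+1)\ge2^{d-1}$ and $(5d+4)/(d+2)\ge7/2$. It is less
than $7B/6$, while $h_d>3B/4$. The last inequality reads $21\le22$ for $d=2$. For
$d\ge3$ it follows from $\binom{2d+2}d+3\binom{2d+1}d\le2\binom{2d+3}d$, which
simplifies to $d^2-d-4\ge0$.

\subsection{All Abelian Relations Are Polynomial}\label{app:web}
Fix distinct landmarks and a point $x_0$ on no line through two of them. Let $E_R$
be the space of tuples $(g_n)$, where $g_n$ is an $R$-jet of a function at
$u_n(x_0)$, such that the $R$-jet of $\sum_ng_n(u_n)$ at $x_0$ vanishes.

\begin{lemma}\label{lem:web}
For all large $R$, the space $E_R$ consists of the jets of polynomial relations.
\end{lemma}
\begin{proof}
We may use complex coefficients. The linear forms $du_n(x_0)$ are pairwise
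nonproportional, so their $R$th powers are independent for $R\ge N$. For such $R$,
truncation $E_R\to E_{R-1}$ is injective. The dimensions therefore stabilize, and
for large $R$ the space $E_R$ is the isomorphic image of the space $E$ of relations
among formal power series. In particular $E$ is finite-dimensional.

We have $\Delta[g(u_n)]=(Lg)(u_n)$, where $Lg=4sg''(s)+2d\,g'(s)$. So $L$ acts on
$E$, and some nonzero polynomial in $L$ annihilates $E$. Each $g_n$ thus solves a
linear differential equation with no singular point in $(0,\infty)$. It converges
and extends analytically to that interval. By continuation, $\sum_ng_n(u_n)=0$ on
the connected set $\R^d\setminus\{m_1,\dots,m_N\}$. All terms but the $n$th are
analytic at $m_n$, so the $n$th is too. Hence $g_n$ is analytic at $s=0$.

Suppose $L$ has an eigenvector in $E$ with eigenvalue $\lambda^2\ne0$. Since
$Ls^k=c_ks^{k-1}$, an eigenfunction analytic at $0$ is determined by its value
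there. So, for constants $a_n$,
\[
g_n(u_n(x))=a_n\int_{S^{d-1}}e^{\lambda\theta\cdot(x-m_n)}\,d\theta .
\]
Differentiating the relation at $x=0$ shows that
$\sum_na_ne^{-\lambda\theta\cdot m_n}$ is orthogonal to all polynomials on the
sphere, and so vanishes there. Restrict it to a great circle on whose plane the
landmarks have distinct projections $z_n\in\C$. This gives
\[
\sum_na_n\exp\bigl(-\tfrac\lambda2(\xi\bar z_n+z_n/\xi)\bigr)=0
\]
for $|\xi|=1$, hence for all $\xi\ne0$. Let $\xi\to\infty$ along a ray on which the
numbers $\operatorname{Re}(\lambda\xi\bar z_n)$ are distinct. The terms have
different exponential rates, so every $a_n$ is zero, a contradiction.

Therefore $L$ is nilpotent on $E$. As $c_k\ne0$ for $k\ge1$, the Taylor series of
each $g_n$ at $0$ terminates.
\end{proof}

\subsection{Prescribing Finitely Many Histograms}\label{app:range}
\begin{proposition}\label{prop:range}
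Let $m^0$ be unisolvent and let $\Omega$ be open and connected. For each $n$, let
$J_n$ be a compact interval in $\{|x-m^0_n|^2:x\in\Omega\}\setminus\{0\}$. There are
constants $R,C$ and a compact set $\Omega_0\subset\Omega$ such that the following
holds for all $m$ near $m^0$. Suppose the functions $f_n\in C^\infty(\R)$ are
supported in $J_n$, and $\sum_n\int g_nf_n=0$ for every polynomial relation $(g_n)$
of $m$. Then some smooth $\sigma$ supported in $\Omega_0$ satisfies
\[
(u_n)_*\sigma=f_n\ \text{ for all }n,\qquad
\|\sigma\|_\infty\le C\max_n\|f_n\|_{C^R}.
\]
\end{proposition}
\begin{proof}
Let $K_0$ be as in Lemma~\ref{lem:count}, and put $p=K_0+1$.

\emph{Step i: the low moments.} By the hypothesis and Lemma~\ref{lem:count}, the
rule $u_n^k\mapsto\int s^kf_n(s)\,ds$, $k<p$, defines a linear functional on
$\cV_{K_0}$. Its norm is $O(\max_n\|f_n\|_\infty)$, uniformly for $m$ near $m^0$.
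Fix a smooth bump function $b\ge0$ supported in $\Omega$ away from the landmarks.
The functional is integration against $bQ$ for a unique $Q\in\cV_{K_0}$. Subtract
the smooth function $(u_n)_*(bQ)$ from $f_n$, and enlarge $J_n$ to contain its
support. This is possible because $\Omega$ is connected. Now each $f_n$ has vanishing
moments of order less than $p$. So $f_n=(-1)^p\zeta_n^{(p)}$ with $\zeta_n$ smooth
and supported in $J_n$.

\emph{Step ii: operators that isolate one landmark.} Let $x_0\in\Omega$ lie on no
line through two landmarks of $m^0$, and take $R\ge p$ large enough for
Lemma~\ref{lem:web}. Let $M(x,m)$ be the matrix that sends the $R$-jets of the
$g_j$ at $u_j(x)$ to the $R$-jet of $\sum_jg_j(u_j)$ at $x$. At $(x_0,m^0)$ its
kernel consists of the polynomial relations. At nearby $(x,m)$ the kernel has no
larger dimension, and it contains the polynomial relations of $m$, whose dimension
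is constant by Lemma~\ref{lem:count}. So near $(x_0,m^0)$ the rank of $M$ is
constant, and its kernel consists of jets of polynomials of degree less than $p$.

The functional $(g_j)\mapsto g_n^{(p)}(u_n(x))$ vanishes on this kernel. It
therefore factors through $M$, and by constancy of the rank the factor can be
chosen smooth in $(x,m)$. The factor is a differential operator $P_n$ of order at
most $R$, defined near $x_0$, such that
\[
P_n[g(u_j)]=\delta_{nj}\,g^{(p)}(u_n)\qquad\text{for all smooth }g .
\]
Taking adjoints, every smooth $\varphi$ supported near $x_0$ satisfies
\begin{equation}\label{eq:adj}
(u_j)_*(P_n^*\varphi)=\delta_{nj}\,(-1)^p\bigl((u_n)_*\varphi\bigr)^{(p)} .
\end{equation}

\emph{Step iii: patching.} Each $s\in J_n$ equals $|x_0-m_n^0|^2$ for some $x_0$ as
in step ii. Take a bump function at $x_0$, supported where $P_n$ is defined. Its
pushforward under $u_n$ is smooth and positive near $s$, for all $m$ near $m^0$.
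Cover $J_n$ by finitely many such neighborhoods, with bumps $b_i$, and let
$(\beta_i)$ be a subordinate partition of unity. The function
\[
\varphi_i=b_i\cdot\Bigl(\frac{\beta_i\zeta_n}{(u_n)_*b_i}\Bigr)\circ u_n
\]
has $(u_n)_*\varphi_i=\beta_i\zeta_n$. Apply to each $\varphi_i$ its own operator
$P_n^*$, and sum over $i$ and $n$. By~\eqref{eq:adj} the sum has pushforwards
$f_n$. Adding back $bQ$ gives $\sigma$. We used finitely many operators and cutoffs,
all smooth in $m$, so the bound and the support are uniform.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}
\begin{proposition}\label{prop:lift}
Let $(m,\mu)$ be a smooth scene with $m$ unisolvent. Suppose $h_{K+1}\ge N$, and let
$F\in\cA_K$ be the chain of $\mu$. Let $(F^\tau,m(\tau))$ be a smooth real curve
through $(F,m)$ on which $\Phi_K$ is constant. For small $\tau$ there are smooth
scenes $(m(\tau),\mu_\tau)$ with the same histograms as $(m,\mu)$. They have
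uniformly bounded supports, and $\mu_\tau\to\mu_0=\mu$ in total variation.
\end{proposition}
\begin{proof}
We first deal with the points that create singularities in the histograms. Let
$\Gamma_n$ consist of $m_n$ and the points of $\partial\Omega$ whose normal line
passes through $m_n$. These compact sets are disjoint, by the definition of a smooth
scene. Choose cutoffs $\chi_n$ with disjoint compact supports and $\chi_n=1$ near
$\Gamma_n$. For small $\tau$,
\[
\psi_\tau(x)=x+\sum_n\chi_n(x)\,(m_n(\tau)-m_n)
\]
is a diffeomorphism. The function $u_{n,\tau}(x)=|\psi_\tau(x)-m_n(\tau)|^2$ equals
$u_n$ on a fixed neighborhood of $\Gamma_n$. Put
\[
f_{n,\tau}=(u_n)_*\mu-(u_{n,\tau})_*\mu .
\]
Split $\mu$ by a smooth cutoff that is supported in that neighborhood and equals $1$
near $\Gamma_n$. The part near $\Gamma_n$ contributes nothing to $f_{n,\tau}$. On
the support of the other part, $u_{n,\tau}$ and its restriction to $\partial\Omega$
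are both submersions. Integrating over level sets shows that $f_{n,\tau}(s)$ is a
smooth function of $(\tau,s)$. It vanishes at $\tau=0$, so it tends to zero in every
$C^R$ norm. The extrema of $u_n$ on $\overline\Omega$ are attained only in
$\Gamma_n$. Hence $f_{n,\tau}$ is supported in a fixed compact interval
$J_n\subset u_n(\Omega)\setminus\{0\}$.

Let $(g_n)$ be a polynomial relation of $m(\tau)$. By Lemma~\ref{lem:count} it has
degree at most $K$. Let $\Lambda_\tau$ be the functional of $F^\tau$. Constancy of
$\Phi_K$ gives
\[
\sum_n\int g_n(u_n)\,d\mu=\Lambda_\tau\Bigl(\sum_ng_n(|\cdot-m_n(\tau)|^2)\Bigr)=0 .
\]
Also $\sum_ng_n(u_{n,\tau})=0$ pointwise. So $\sum_n\int g_nf_{n,\tau}=0$, and
Proposition~\ref{prop:range}, applied at $m(\tau)$, supplies a correction
$\sigma_\tau$. Set $\mu_\tau=(\psi_\tau)_*\mu+\sigma_\tau$. Its pushforward under
$|\cdot-m_n(\tau)|^2$ is $(u_n)_*\mu$, so in particular it has mass one. The
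correction tends to zero uniformly and is supported in a fixed compact subset of
$\Omega$. Thus $\mu_\tau$ has a smooth positive density on
$\psi_\tau(\overline\Omega)$. The conditions on the boundary persist for small
$\tau$ by compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:chain}, $\dim\cA_{d+2}=w_d+\binom{d+1}2$. A tangent vector
$\dot F$ to $\cA_{d+2}$ satisfies~\eqref{eq:chain} with $\dot F_0=0$. The kernel of
$d\Phi$ consists of the pairs $(\dot F,\dot m)$ with
\begin{equation}\label{eq:ker}
\dot F_k(m_n)+\nabla F_k(m_n)\cdot\dot m_n=0\qquad(n\le N,\ k\le d+2).
\end{equation}

First let $N=N_d-1$. The kernel has dimension at least
$\binom{d+1}2+w_d-2N>\binom{d+1}2$. By~\eqref{eq:ineq}, $N\ge h_{d+2}$. If
$\dot m=0$, then $\dot F_1,\dot F_2,\dots$ are in turn harmonic and zero at the
landmarks, so $\dot F=0$. The velocities $\dot m$ therefore fill a space of
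dimension greater than $\binom{d+1}2$. The landmarks affinely span $\R^d$, so only
infinitesimal isometries preserve all their distances to first order. Hence some
kernel vector changes some distance.

Where $d\Phi$ has maximal rank, the property that the kernel changes
$|m_i-m_j|^2$ is Zariski open. It holds somewhere for one pair, so by symmetry it
holds generically for every pair. A general kernel vector then changes all
distances at once. Deleting landmarks preserves~\eqref{eq:ker}, so the same
conclusion holds generically whenever $2\le N<N_d$.

Near a generic real point $\Phi$ has constant rank, so our kernel vector is tangent
to a real curve in the fiber. By~\eqref{eq:ineq}, $h_{d+3}\ge N$, and
Proposition~\ref{prop:lift} applies. The moments of $\mu_\tau$ tend to those of
$\mu$, so the new scenes are generic for small $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:survey}]
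Take $K=2$, which is allowed because $h_3=7\ge N$. Look for solutions
of~\eqref{eq:ker}, for $k\le2$, with $\dot F_1=0$, $\dot F_2\in\cH_2$ and
$\dot m_1=\dots=\dot m_4=0$. There are $5+2(N-4)$ unknowns and $(N-4)+N$ nontrivial
equations, so a nonzero solution exists. It has $\dot m\ne0$ because $N\ge h_2$. The
map $(F,m)\mapsto(\Phi_2,m_1,\dots,m_4)$ has constant rank near a generic point. So
the solution is tangent to a curve in a fiber, and we apply
Proposition~\ref{prop:lift}.
\end{proof}

\subsection{Identifiability in Every Dimension}\label{app:finite}
In this subsection and the next we work over $\C$, with $|y|^2=\sum_iy_i^2$.
Isometries are affine maps whose linear part preserves this form. ``Generic'' means
outside a proper algebraic subset, which implies genericity in the earlier sense at
real points. We view $F\in\cA_{d+2}$ as a map $\C^d\to\C^{d+2}$, and write $X_F$ for
the closure of its image.

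\begin{lemma}\label{lem:image}
A generic $F\in\cA_{d+2}$ has the following properties.
\begin{enumerate}
\item The map $(F_1,\dots,F_d)$ is finite, and $F$ is birational onto $X_F$.
\item If $\widetilde F\in\cA_{d+2}$ and $X_{\widetilde F}=X_F$, then
$\widetilde F=F\circ S$ for an isometry $S$.
\item If a tangent vector $\dot F$ and a rational vector field $v$ satisfy
$\dot F_k=\nabla F_k\cdot v$ for $k\le d+1$, then $v$ is an infinitesimal isometry.
\end{enumerate}
\end{lemma}
\begin{proof}
Pass from the moments $F_k$ to the cumulants $\kappa_k$. This is a triangular
polynomial automorphism of the target. We have $\kappa_1(y)=|y|^2+(\text{affine})$.
If $F$ comes from a measure and $k\ge2$, then $\kappa_k(y)$ is the $k$th cumulant of
$|x|^2-2x\cdot y$. So it has degree at most $k$, and its part $q_k$ of degree $k$ is
the $k$th cumulant of $-2x\cdot y$. Chains of measures are Zariski dense, so these
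formulas hold for all chains. Since $\cV_{d+2}$ contains all polynomials of degree at
most $d+2$, Lemma~\ref{lem:chain} shows that $q_2,\dots,q_{d+2}$ can be prescribed
freely. For generic $F$ they are therefore generic forms. Put $q_1=|y|^2$.

(1) The forms $q_1,\dots,q_d$ have no common nonzero root, so
$(\kappa_1,\dots,\kappa_d)$ is finite. Adding a linear function to $F_{d+2}$
preserves~\eqref{eq:chain}, and a general one separates the points of a general
fiber of $(F_1,\dots,F_d)$. So a generic $F$ is birational onto its image.

(2) By (1), $F$ is the normalization of $X_F$. Hence $\widetilde F=F\circ S$ for a
polynomial map $S$. Let $S_r\ne0$ be its part of top degree $r$. Then
$q_k\circ S_r\ne0$ for some $k\le d$, so $\widetilde\kappa_k$ has degree
$r\deg q_k$. This forces $r=1$. Comparing the quadratic parts of $\kappa_1$ and
$\widetilde\kappa_1$ shows that $S$ is an isometry.

(3) The map $(q_1,\dots,q_d)$ is finite, so its Jacobian has corank one at a general
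point of each component of its critical hypersurface. A generic $q_{d+1}$ has nonzero
derivative along the kernel at one such point on each component. So the Jacobian of
$(q_1,\dots,q_{d+1})$ is injective outside codimension two. Its nonzero maximal
minors are the leading forms of those of $(\kappa_1,\dots,\kappa_{d+1})$, so the
latter Jacobian is also injective outside codimension two.

The equations $\dot\kappa_k=\nabla\kappa_k\cdot v$ now show that $v$ has no polar
hypersurface. So $v$ is polynomial. Suppose its top part $v_r$ has degree $r\ge2$.
Since $\deg\dot\kappa_k\le\deg q_k$, we get $\nabla q_k\cdot v_r=0$ for all
$k\le d$, and so $v_r=0$. Thus $v$ is affine. As $\dot\kappa_1$ is affine, the linear
part of $v$ is skew-symmetric.
\end{proof}

\begin{lemma}\label{lem:pde}
Let $\phi$ be a rational function, $c\ne0$ a constant, and $k\ge1$. The linear map
$H\mapsto\Delta(\phi H)-cH$ on $\cH_k$ has rank at least $h_{k-1}$.
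\end{lemma}
\begin{proof}
The map is $H\mapsto2\nabla\phi\cdot\nabla H+(\Delta\phi-c)H$. It is injective if
$\phi$ is constant. If $d=2$ and $|\nabla\phi|^2\equiv0$, then $\phi$ depends on only
one of $z=y_1+iy_2$ and $\bar z=y_1-iy_2$, say $z$. The map is then
$4\phi'(z)\partial_{\bar z}-c$, which is injective on polynomials.

Otherwise, move the origin to a regular point of $\phi$ where $a=\nabla\phi$ is
nonzero, and also $|a|^2\ne0$ if $d=2$. A harmonic form $H$ of degree $l$ is sent to
$2a\cdot\nabla H$ plus terms of order at least $l$. So it suffices to show that
$a\cdot\nabla$ maps the harmonic forms of degree $l$ onto those of degree $l-1$. Let
a harmonic form $Y$ be orthogonal to the image in the Fischer inner product. Then
$(\bar a\cdot y)Y$ is orthogonal to all harmonic forms, so $|y|^2$ divides it. But
$|y|^2$ is coprime to $\bar a\cdot y$ and divides no nonzero harmonic form. Hence
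$Y=0$.
\end{proof}

Say that a space of pairs of rational functions has \emph{rank one} if it spans a
line over the field of rational functions.

\begin{lemma}\label{lem:interp}
Let $W$ be a $w$-dimensional complex vector space of pairs of rational functions on
$\C^d$. Suppose every rank-one subspace has dimension at most $w/2$. If $N\ge w/2$,
no nonzero element of $W$ vanishes at $N$ generic points.
\end{lemma}
\begin{proof}
Let $W_n$ be the subspace vanishing at generic points $y_1,\dots,y_n$. As long as
$W_n$ has rank two, the next point lowers its dimension by two. Take the first $n$
for which the rank is less than two, so that $\dim W_n=w-2n$. If this is $0$ or $1$,
we are done.

Otherwise $W_n$ spans a line $\ell$, and $W_{n+1}\ne0$. The space $W_{n+1}$ also lies
in the subspace vanishing at $y_2,\dots,y_{n+1}$, so that subspace spans the same
line. Repeating this, we see that $\ell$ is determined by $y_{n+1},\dots,y_{2n}$.
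The points $y_1,\dots,y_n$ are therefore generic with respect to $W\cap\ell$, and
each lowers its dimension. Hence $\dim(W\cap\ell)\ge\dim W_n+n=w-n>w/2$, a
contradiction.
\end{proof}

\begin{proposition}\label{prop:rank}
If $N\ge N_d$, then at a generic $(F,m)$ the kernel of $d\Phi$ is the tangent space
to the isometry orbit $\{(F\circ S^{-1},Sm)\}$.
\end{proposition}
\begin{proof}
Fix a generic $F$. Given $\dot F$, let $v$ be the rational vector field that solves
$\dot F_k=\nabla F_k\cdot v$ for $k\le d$, and put
\[
s_i=\dot F_{d+i}-\nabla F_{d+i}\cdot v\qquad(i=1,2).
\]
Let $W$ be the space of all these pairs $s=(s_1,s_2)$. At generic landmarks,
\eqref{eq:ker} says that $s(m_n)=0$ and $\dot m_n=-v(m_n)$.

If $s_1=0$, then $v$ is an infinitesimal isometry by Lemma~\ref{lem:image}. So
$\dot F-\nabla F\cdot v$ is tangent to $\cA_{d+2}$ and has only its last entry
nonzero, which gives $s_2\in\cH_{d+2}$. It follows that the kernel of
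$\dot F\mapsto s$ is the tangent space to the orbit of $F$, and that $\dim W=w_d$.
Taking $\dot F=(0,\dots,0,H,G)$ shows that $W$ contains
\begin{equation}\label{eq:Wp}
W'=\{(H,G):H\in\cH_{d+1},\ G\in\cV_{d+2},\ \Delta G=c_{d+2}H\}.
\end{equation}

We check the hypothesis of Lemma~\ref{lem:interp}. The subspace $\{s_1=0\}$ has
dimension $h_{d+2}<w_d/2$. Any rank-one subspace not contained in it lies in the
kernel of $s\mapsto s_2-\phi s_1$ for some rational $\phi$. The image of $W'$ under
this map contains $\cH_{d+2}$. Applying $\Delta$ to the image kills $\cH_{d+2}$ and
leaves a space of dimension at least $h_d$, by Lemma~\ref{lem:pde}. So the kernel has
dimension at most $w_d-h_{d+2}-h_d$, which is at most $w_d/2$ by~\eqref{eq:ineq}.
Lemma~\ref{lem:interp} now shows that~\eqref{eq:ker} forces $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, parts 1 and 2]
The domain of $\Phi$ is irreducible. By the theorem on fiber dimensions, every
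component of a generic fiber meets any prescribed dense Zariski open set. So by
Proposition~\ref{prop:rank}, each component contains a dense subset of a single
isometry orbit. Squared distances between landmarks are therefore constant on each
of the finitely many components. Real configurations with equal distances are
isometric, which proves part 1.

For part 2, apply this description to the first $N-1$ landmarks. Choose a point
$(F^{(i)},m^{(i)})$ in the dense orbit of each component of their fiber. Every chain
occurring in that component has its image in $X_{F^{(i)}}$. These finitely many
varieties do not depend on $m_N$. So for generic $m_N$, the point $F(m_N)$ lies in
$X_{F^{(i)}}$ only if $X_{F^{(i)}}=X_F$. In that case $F^{(i)}=F\circ S$ for an
isometry $S$, by Lemma~\ref{lem:image}. Birationality gives $Sm^{(i)}_n=m_n$ for
$n<N$. Thus every solution for all $N$ landmarks has the true distances among the
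first $N-1$. The same holds for any $N-1$ of the landmarks, so all distances agree.
\end{proof}

\subsection{Uniqueness for Eleven Landmarks}\label{app:eleven}
We prove part 3 of Theorem~\ref{thm:upper}. Let $d=2$ and $N=11$. The plan is to show
that a second solution would give certain determinants a common factor of degree at
least four, and then that no such factor can exist.

\emph{Step i: the normal vector.} The domain of $\Phi$ has dimension $24+22$. By
Proposition~\ref{prop:rank}, the closure $Z$ of its image has dimension $43$, so it
is a hypersurface in $(\C^4)^{11}$. Let $\omega=(\omega_{n,k})$ be a normal covector
to $Z$ at a generic point $\Phi(F,m)$. Then $\omega_n$ annihilates the plane
$T_n=\operatorname{im}DF(m_n)$, and
\begin{equation}\label{eq:stress}
\sum_n\omega_n\cdot\dot F(m_n)=0\qquad\text{for all }\dot F .
\end{equation}
The functions $s_1$ in the proof of Proposition~\ref{prop:rank} form a space of
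dimension $21-9=12$, so they take arbitrary values at eleven generic points. Hence
$d\Phi_3$ is surjective, and some $\omega_{n,4}$ is nonzero. By symmetry, generically
$\omega_{n,4}\ne0$ for every $n$.

With $W'$ as in~\eqref{eq:Wp}, define
\[
U=\{(H,G)\in W':\ \omega_{n,3}H(m_n)+\omega_{n,4}G(m_n)=0\text{ for all }n\}.
\]
The eleven conditions are dependent by~\eqref{eq:stress}, so $\dim U\ge16-10=6$. If
$(0,G)\in U$, then $G\in\cH_4$ vanishes at all landmarks, so $G=0$. Thus $U$ is the
graph of a linear map $H\mapsto G_H$ on a subspace $\cU\subset\cH_3$ of codimension
at most one.

\emph{Step ii: a second solution gives a common factor.} The set where uniqueness
fails is constructible. Suppose it is dense. Then a generic $(F,m)$ has the same
image as another generic point $(\widetilde F,\widetilde m)$ with different
distances. Take a slice $\Sigma\subset\cA_4$ through $\widetilde F$, transverse to its
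three-dimensional orbit. Near this point $\Phi$ maps $\Sigma\times\C^{22}$
biholomorphically onto an open subset of $Z$. Keeping $F$ fixed, we may therefore
regard $\widetilde F\in\Sigma$ and $\widetilde m$ as holomorphic functions of $m$,
with $\widetilde F(\widetilde m_n)=F(m_n)$.

The plane $\widetilde T_n=\operatorname{im}D\widetilde F(\widetilde m_n)$ also lies
in the three-dimensional space $\omega_n^\perp$. So
$\dim(T_n\cap\widetilde T_n)\ge1$. After perturbing $m$, we may assume these
dimensions are locally constant.

Move only $m_n$, with velocity $\dot m_n$. If the derivative of $\widetilde F$
vanishes, then $DF(m_n)\dot m_n\in\widetilde T_n$. Conversely, if
$DF(m_n)\dot m_n\in\widetilde T_n$, a motion of $\widetilde m_n$ alone reproduces the
change in the data. Injectivity of $d\Phi$ on the slice then shows that the
derivative of $\widetilde F$ vanishes. Consequently the level set of
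$m_n\mapsto\widetilde F$ is a smooth germ $D_n$ of dimension
$\dim(T_n\cap\widetilde T_n)$, and $F(D_n)\subset X_{\widetilde F}$. If some $D_n$
had dimension two, then $X_F=X_{\widetilde F}$, and Lemma~\ref{lem:image} would make
the distances agree. So every $D_n$ is a curve, and
$T_n+\widetilde T_n=\omega_n^\perp$ for every $n$.

As $m_n$ moves along $D_n$, the chain $\widetilde F$ stays fixed. So does each
$\widetilde m_j$ with $j\ne n$, because $\widetilde F$ is an immersion there. Hence
each $\omega_j$ with $j\ne n$ changes only by a scalar. Apply~\eqref{eq:stress} at the
moved configuration to $\dot F=(0,0,H,G_H)$, with $H$ in the original space $\cU$.
The terms with $j\ne n$ vanish, so the $n$th does too. At each point of $D_n$,
therefore, the vectors $(H,G_H)$ satisfy a common nontrivial linear equation. In
other words, all the determinants
\[
G_HH'-G_{H'}H\qquad(H,H'\in\cU)
\]
vanish on every $D_n$. So some nonzero polynomial $D$ divides them all and vanishes
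at every landmark. (If the determinants are all zero, this is trivial.) Eleven generic
points lie on no cubic, so $\deg D\ge4$.

\emph{Step iii: there is no such factor.} Since $c_4=64$ and
$\Delta(|y|^2Y)=16Y$ for a harmonic cubic form $Y$, the polynomial
$Q_H=G_H-4|y|^2H$ has degree at most four. Replacing $G_H$ by $Q_H$ does not change
the determinants.

If $\cU\supset\cH_2$, put $k=2$ and $\cU_0=\cH_2$. Otherwise put $k=3$ and
$\cU_0=\cU$. Homogenize $D$, homogenize the elements $H\in\cU_0$ to degree $k$, and
homogenize the $Q_H$ to degree four. For $k=2$ the linear system $\cU_0$ has no base
point in $\mathbb P^2$. For $k=3$ we have $\cU+\cH_2=\cH_3$, so $z^3$ and $\bar z^3$
both occur as leading forms and there is no base point at infinity. Since $\cU$ is a
hyperplane, it has at most one affine base point. If it has one, it contains all
affine functions vanishing there. By Bertini's theorem, two general elements
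$H_1,H_2\in\cU_0$ meet transversally in $k^2$ points. At most one of these is a base
point, and none is if $k=2$.

Write $Q_HH'-Q_{H'}H=D\cdot P(H,H')$. For every $H\in\cU_0$,
\[
P(H_1,H_2)\,H+P(H_2,H)\,H_1+P(H,H_1)\,H_2=0 .
\]
So $P=P(H_1,H_2)$ vanishes at each of the $k^2$ points that is not a base point. Let
$A$ be any form of degree $\deg D-4$. Then $AP$ has degree $k$, and it vanishes at all
$k^2$ points. For $k=3$ this uses Chasles' theorem, that a cubic through eight of the
nine intersection points of two cubics passes through the ninth~\cite{EGH}. The ideal
of a transverse complete intersection is generated by its two equations, so
$AP\in\operatorname{span}(H_1,H_2)$. If $\deg D>4$, then $A$ ranges over a space of
dimension at least three, which forces $P=0$.

In all cases, then, $P=a_1H_2-a_2H_1$ for constants $a_i$, which are zero if
$\deg D>4$. This gives
\[
(Q_{H_1}-a_1D)\,H_2=(Q_{H_2}-a_2D)\,H_1 .
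\]
As $H_1$ and $H_2$ are coprime, $Q_{H_i}=\phi_0H_i+a_iD$ for some form $\phi_0$ of
degree $4-k$. For any $H\in\cU_0$ it follows that $D$ divides $(Q_H-\phi_0H)H_i$ for
$i=1,2$. So $D$ divides the quartic $Q_H-\phi_0H$, which must be a constant multiple
of $D$. Hence $Q_H=\phi_0H$ on a subspace of $\cU_0$ of codimension at most one. This
subspace has dimension at least four.

Dehomogenize and put $\phi=\phi_0+4|y|^2$. On that subspace $G_H=\phi H$, so
$\Delta(\phi H)=c_4H$. But by Lemma~\ref{lem:pde}, the solutions of this equation in
$\cH_k$ form a space of dimension at most $h_k-h_{k-1}=2$. This contradiction
completes the proof. \qed

\subsection{Error Bounds for the Map}
\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $y=\Phi(F,m)$. The entries of $\widehat y$ are unbiased averages with finite
variance, so $\mathbb E\|\widehat y-y\|=O(T^{-1/2})$.

The proof of Theorem~\ref{thm:upper} applies to all chains, whether or not they come
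from measures. So every real point of $\Phi^{-1}(y)$ has a map isometric to $m$.
Since $N\ge h_{d+2}$, the map and $y$ determine the chain. The real fiber is
therefore exactly the isometry orbit of $(F,m)$. By Proposition~\ref{prop:rank},
$\Phi$ is an immersion transverse to this orbit. Hence
\[
\operatorname{dist}(m',m)\le C'\,\|\Phi(F',m')-y\|
\]
near each point of the orbit. By compactness the same bound holds on all of
$\mathcal B$, with a larger constant. The minimizer satisfies
$\|\Phi(\widehat F,\widehat m)-y\|\le2\|\widehat y-y\|$, which proves the upper bound.

For the lower bound, fix a small $\tau\ne0$ in Theorem~\ref{thm:lower} and put
$\varepsilon=\frac12\operatorname{dist}(m(\tau),m)>0$. The readings are independent,
and each has the same law in the two scenes. So the whole sample has the same law,
for every $T$. No estimate is at distance less than $\varepsilon$ from both maps.
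\end{proof}

\end{document}
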